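# Threshold-Oblivious Feature Selection for Decision Robustness in Two-Class Naive Bayes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The features that best preserve the decisions of a Bayesian classifier change with its threshold, and they can be the least informative ones. We determine, up to a doubly logarithmic factor, the extra budget needed to select features without knowing the threshold in two-class Naive Bayes networks with positive parameters. Given arbitrary feature costs and a tolerance $\varepsilon$, we efficiently compute one ranking of the features. For every budget $B$, a prefix of cost $O(B\log\frac1\varepsilon\log\log\frac1\varepsilon)$ agrees with the full classifier as often as the best subset of cost $B$, up to an additive $\varepsilon$. This holds at every threshold and prior, provided the cut-off applied to the selected features is re-tuned. The same prefix has this guarantee for every utility function with values in $[0,1]$. With unit costs, a fixed set of $O(B\log\frac B\varepsilon\log\log\frac B\varepsilon)$ features likewise matches every sequential policy that observes $B$ features. A budget factor of $\Omega(\log\frac1\varepsilon)$ is necessary. In contrast, ranking by any one per-feature score requires a factor of $\Omega(1/\varepsilon)$, and for agreement in general Bayesian networks the worst-case factor is $\Theta(1/\varepsilon)$.

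## 1 Introduction

Features are often chosen before the decisions they will support are known. A laboratory fixes a panel of tests, which is then used on populations with different prevalence by physicians with different treatment thresholds. We would like the panel to serve each of them as well as a panel designed for their own purpose.

Two established selection criteria are information gain and decision-theoretic value of information. In Naive Bayes networks the first is submodular [Krause and Guestrin, 2005]. With unit costs, greedy selection of $\lceil B\ln(1/\varepsilon)\rceil$ features therefore collects a $1-\varepsilon$ fraction of the gain of the best $B$ features [Nemhauser *et al.*, 1978]. Chen *et al.* [2015b] give a noise-dependent analogue for sequential selection. These guarantees concern one criterion and one prior. Value of information is #P-hard even to evaluate in these networks [Krause and Guestrin, 2009], and the individually best features need not form the best subset [Cover, 1974].

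Decision robustness is a third criterion. It builds on the same-decision probability (SDP) [Choi *et al.*, 2012] and scores a subset by how often its decision matches the one made with all features. Exact search algorithms maximize this expected SDP in Naive Bayes networks [Chen *et al.*, 2015a] and in general networks [Choi *et al.*, 2017]. Choi and Van den Broeck [2018] also re-tune the cut-off of the reduced classifier.

Choi *et al.* [2017] found that the optimal subset changes with the threshold, and they identified this as a basic difference from criteria such as information gain. Their finding raises a quantitative question: *how much budget does it take to make up for not knowing the threshold?* We answer it with three contributions.

First, in two-class Naive Bayes networks with positive parameters, a budget factor of $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ suffices to come within $\varepsilon$ of the optimum at all thresholds and priors, once the cut-off is re-tuned (Theorem 1). The factor is independent of the number of features, their domains, their costs and their parameters. The selected set is equally competitive for value of information with bounded utilities. The algorithm only sorts features by statistics of their own tables. It never evaluates an SDP, which is NP-hard in these networks [Chen *et al.*, 2013].

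Second, with unit costs, a fixed set also competes with every policy that knows the threshold and chooses each feature after seeing the previous values (Theorem 2). Such a policy can involve exponentially many features across its branches. The fixed set has size nearly linear in $B$.

Third, a logarithmic factor is necessary (Theorem 3). The factor becomes $\Omega(1/\varepsilon)$ if features are ranked by a single score, or if they may form a Markov chain given the class. Without re-tuning the cut-off, no finite factor suffices.

The closest methods come from stochastic probing. Goel *et al.* [2010] use extra budget to find an extreme value among independent variables. Ghuge *et al.* [2022] give a fixed probing order for exactly evaluating a linear score classifier on independent Boolean inputs, with expected cost within a constant of the best adaptive policy. Selecting at geometrically spaced scales is an idea we share with these works. Our problem differs in that the budget generally leaves the decision uncertain, and the competitor's success probability must be matched whatever its value.

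## 2 Threshold-Oblivious Feature Selection

Bold uppercase letters denote sets of features, and bold lowercase letters denote their instantiations. We identify features with their indices. The indicator of a statement is written $[\cdot]$, and $x^+=\max(x,0)$.

### 2.1 Motivation and Intuition

Let the class $D$ be a fair bit, and consider two kinds of features.

- A *hint* equals $D$ with probability $\frac12+\gamma$, and equals $1-D$ otherwise.
- An *alarm* reports $D$ with probability $2p$, reports $1-D$ with probability $p$, and is otherwise silent.

Take one of each, with $\gamma=p=0.01$.

| Selected feature | Information gain (bits) | Expected SDP, $T=0.5$ | Expected SDP, $T=0.6$ |
|---|---|---|---|
| hint | 0.0003 | 0.985 | 0.985 |
| alarm | 0.0025 | 0.515 | 1 |

At threshold $0.5$, the hint usually settles the decision, although it says almost nothing about $D$. At threshold $0.6$, only the alarm matters.

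A feature can thus matter by moving the posterior often or by moving it far. Our algorithm considers a geometric sequence of frequencies and, for each one, keeps the features that move the log-odds farthest at that frequency. Only $O(\log\frac1\varepsilon)$ frequencies turn out to be needed.

### 2.2 Problem Statement

Unless stated otherwise, $D\in\{0,1\}$, and the features $\mathbf F=\{F_1,\dots,F_n\}$ have finite domains and are independent given $D$. All network parameters are positive. We write $P_d$ and $\mathbb E_d$ for probability and expectation given $D=d$. Feature $i$ has cost $c_i>0$, and $c(\mathbf Y)=\sum_{i\in\mathbf Y}c_i$. The weights of evidence are

$$W_i=\ln\frac{P_1(F_i)}{P_0(F_i)},\qquad W_{\mathbf Y}=\sum_{i\in\mathbf Y}W_i .$$

For a threshold $T\in(0,1)$, the full classifier is

$$C_T=[\Pr(D=1\mid\mathbf F)\ge T]=[W_{\mathbf F}\ge t],$$

where $t$ depends on $T$ and the prior. Evidence on other features of the network only changes the prior, so we omit it.

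**Definition 1.** *The* expected SDP *and the* agreement *of $\mathbf Y\subseteq\mathbf F$ are*

$$\mathrm{SDP}_T(\mathbf Y)=\Pr\big([\Pr(D=1\mid\mathbf Y)\ge T]=C_T\big),\qquad \mathrm{AG}_T(\mathbf Y)=\max_g\Pr\big(g(\mathbf Y)=C_T\big).$$

The first is the objective of Choi *et al.* [2017]. The second is the maximum potential agreement of Choi and Van den Broeck [2018], who show that in Naive Bayes networks it is attained by comparing $\Pr(D=1\mid\mathbf Y)$ with a re-tuned cut-off. Clearly $\mathrm{AG}_T\ge\mathrm{SDP}_T$.

**Definition 2.** *A* criterion *consists of a prior and a payoff for each action $a$ in a finite set. The payoff is either $[a=C_T]$ for some $T$, with $a\in\{0,1\}$, or a utility $u(a,D)\in[0,1]$. The value $\mathrm{Val}(\mathbf Y)$ is the largest expected payoff of a rule that observes $\mathbf Y$. We write $\mathrm{Val}(\mathbf Y\mid\mathbf k)$ for this value conditional on an instantiation $\mathbf k$.*

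Every such value is monotone in $\mathbf Y$. Our goal is one set $\mathbf U$, with $c(\mathbf U)/B$ small, such that

$$\mathrm{Val}(\mathbf U)\ge\mathrm{Val}(\mathbf Y)-\varepsilon\quad\text{for every criterion and every }\mathbf Y\text{ with }c(\mathbf Y)\le B. \tag{1}$$

## 3 Comparing Sums of Independent Variables

This section concerns arbitrary real random variables with finitely many values. It gives a condition under which observing one summand $A$ is almost as useful as observing another summand $S$ for predicting whether their sum crosses a threshold. Fix a tolerance $\zeta\in(0,\frac12]$. The lemmas of this section and the next are proved in the appendix.

**Notation** The upper quantile function of $X$ is $Q_X(u)=\max\{x:\Pr(X\ge x)\ge u\}$, for $0<u\le1$. It is nonincreasing, and $Q_X(\xi)$ has the law of $X$ when $\xi$ is uniform on $(0,1)$.

A *test* is a function with values in $[0,1]$. A *cut-off test* is $0$ below some point and $1$ above it, with any value at that point. Cut-off tests of $X$ attain every mean in $[0,1]$, and any two of them are pointwise comparable.

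### 3.1 Masking

**Definition 3.** *Let $G_A(z)=\Pr(A\ge z)+\zeta$. We say that $A$* absorbs *$V$ at rate $\eta$ if*

$$\mathbb E\,G_A(z-V^+)\le e^\eta\,G_A(z)\quad\text{for all }z.$$

*We say that $A$* masks *$S$ if there is a number $m$ such that $\Pr(S\ge m)\ge\frac78$ and $A$ absorbs $S-m$ at rate $\frac1{25}$.*

Masking allows $S$ to raise the tail probabilities of $A$ by about four percent. Nevertheless, the loss from observing $A$ in place of $S$ is only of order $\zeta$.

**Lemma 1.** *Let $A$ and $S$ be independent, and suppose that $A$ masks $S$ and $-A$ masks $-S$. Let $g$ be a test, and let $h$ be a cut-off test with $\mathbb E\,h(A)=\mathbb E\,g(S)$. For every nondecreasing $\psi$ with values in an interval of length $\Lambda$,*

$$\mathbb E[\psi(A+S)\,g(S)]\le\mathbb E[\psi(A+S)\,h(A)]+\Lambda\zeta .$$

If $A$ is more spread out than $S$ in the order of Bickel and Lehmann [1979], swapping quantiles gives this inequality with no error. That order compares all pairs of quantiles. The advantage of masking is that a short list of features can guarantee it.

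### 3.2 Selecting a Masking Set

Give each feature $i$ an independent variable $X_i$, and write $X_{\mathbf A}=\sum_{i\in\mathbf A}X_i$. Algorithm 1 builds disjoint lists of features. List $0$ captures typical fluctuations, and list $k\ge1$ captures upward jumps whose frequency per unit cost is proportional to $2^{-k}$. The absolute constant $\Gamma$ is fixed in the appendix.

---

**Algorithm 1** LISTS$((X_i),\mathbf P,B,\zeta)$

**Input:** independent variables $X_i$; candidate pool $\mathbf P$; budget $B$; tolerance $\zeta$

1. Set $L\leftarrow\lceil\log_2(1/\zeta)\rceil$ and $\delta\leftarrow10^{-4}$.
2. Discard candidates with $c_i>B$. Give each remaining candidate the *mass* $\tau_i=c_i/B$, and center it: $X_i\leftarrow X_i-Q_{X_i}(\frac12)$.
3. For $k=0,1,\dots,L$:
   - If $k=0$, the quota is $\Gamma L$ and the score of $i$ is $\inf\{r>0:\mathbb E\min(1,X_i^2/r^2)\le\delta\tau_i\}$.
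   - If $k\ge1$, the quota is $L/(\delta k)$ and the score of $i$ is $Q_{X_i}(\delta2^{-k}\tau_i)$.
   - Move candidates from the pool to list $k$ by decreasing score, until the list has mass at least its quota plus one or the pool is empty.
4. Return the union of the lists.

---

Each list has mass at most its quota plus two. Summing the quotas shows that the output costs $O(BL\log(2L))$.

**Lemma 2.** *Let $\mathbf U$ be the output of Algorithm 1 on pool $\mathbf P$. Let $\mathbf A$ and $\mathbf S$ be disjoint sets of features with*

$$\mathbf S\subseteq\mathbf P\setminus\mathbf U,\qquad c(\mathbf S)\le B,\qquad c(\mathbf U\setminus\mathbf A)\le B. \tag{2}$$

*Then $X_{\mathbf A}$ masks $X_{\mathbf S}$.*

The proof imitates a jump of an unselected feature by a jump of a feature in the corresponding list. This overwrites the previous value of the selected feature, which may itself have been large. The earlier lists absorb the overwritten value, and list $0$ ends the recursion.

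## 4 One Ranking for All Thresholds

Weights of evidence are independent only within each class, and the class is hidden. Algorithm 2 builds lists for both classes and both directions. One further list handles competitors that nearly reveal the class.

---

**Algorithm 2** SELECT$(\mathbf P,B,\varepsilon)$

**Input:** candidate pool $\mathbf P\subseteq\mathbf F$; budget $B$; tolerance $\varepsilon\le\frac12$

1. Set $\zeta\leftarrow\varepsilon^3/256$.
2. Run LISTS on $(W_i)$ and on $(-W_i)$, under each of $P_0$ and $P_1$. All four runs start from $\mathbf P$.
3. Let $b_i=-\ln\sum_{f_i}\sqrt{P_0(f_i)P_1(f_i)}$. Among the features of $\mathbf P$ with $c_i\le B$, take features by decreasing $b_i/c_i$ until their cost reaches $2B$ or none remain.
4. Return the union of these five sets.

---

**Lemma 3.** *Let $\mathbf U$ be the output of Algorithm 2. Let $\mathbf A,\mathbf S,\mathbf K\subseteq\mathbf F$ be disjoint sets satisfying (2). For every criterion and every instantiation $\mathbf k$ of $\mathbf K$,*

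$$\mathrm{Val}(\mathbf S\mid\mathbf k)\le\mathrm{Val}(\mathbf A\mid\mathbf k)+\varepsilon .$$

This exchange property yields the main result.

**Theorem 1.** *Consider a two-class Naive Bayes network with positive parameters and positive costs. Let $0<\varepsilon\le\frac12$ and $\ell=\log_2(2/\varepsilon)$. There is an ordering of the features, computed from their tables, their costs and $\varepsilon$ alone, such that for every $B>0$ some prefix $\mathbf U$ of cost $O(B\ell\log\ell)$ satisfies (1). The implied constant is absolute. In particular, for every prior and every threshold $T$,*

$$\mathrm{AG}_T(\mathbf U)\ \ge\ \max_{c(\mathbf Y)\le B}\mathrm{AG}_T(\mathbf Y)-\varepsilon\ \ge\ \max_{c(\mathbf Y)\le B}\mathrm{SDP}_T(\mathbf Y)-\varepsilon .$$

*Proof.* Let $B_j=2^j\min_ic_i$. Concatenate the sets SELECT$(\mathbf F,B_j,\varepsilon)$ for $j=0,1,\dots$, skipping repeated features. Every feature has appeared once $B_j\ge c(\mathbf F)$.

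If $B<B_0$, the empty prefix suffices. Otherwise choose $j$ with $B\le B_j<2B$, and let $\mathbf U$ be the prefix formed through round $j$. Summing a geometric series gives $c(\mathbf U)=O(B\ell\log\ell)$.

Given $\mathbf Y$ with $c(\mathbf Y)\le B$, put $\mathbf A=\mathbf U\setminus\mathbf Y$, $\mathbf S=\mathbf Y\setminus\mathbf U$ and $\mathbf K=\mathbf Y\cap\mathbf U$. These sets satisfy (2) for the output and budget of round $j$. Apply Lemma 3 and average over $\mathbf k$. $\square$

**Analysis** Let $N$ be the total size of the feature tables. Each score is easily computed from the sorted values of one variable. For list $0$, this means solving an equation that is piecewise linear in $r^{-2}$. A call to SELECT therefore takes $O(\ell N\log N)$ real operations, counting logarithms and square roots. The ordering uses at most $2+\log_2(c(\mathbf F)/\min_ic_i)$ calls.

The prefix is also competitive for information gain. Restricting forecasts to $[\varepsilon,1-\varepsilon]$ bounds the logarithmic loss by $\ln(1/\varepsilon)$ and raises its optimal expectation by at most $2\varepsilon$. Rescaling this loss to a utility gives, in nats,

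$$\mathrm H(D\mid\mathbf U)\le\mathrm H(D\mid\mathbf Y)+\varepsilon\ln(1/\varepsilon)+2\varepsilon .$$

## 5 Competing with Sequential Policies

A *sequential policy* observes features one at a time, choosing each from the values seen so far, and then takes an action. Lemma 3 holds conditionally on other observations, so we can apply it at each step of a policy.

**Theorem 2.** *Consider a two-class Naive Bayes network with positive parameters and unit costs. Let $B\ge1$ be an integer, $0<\varepsilon\le\frac12$ and $\ell=\log_2(2B/\varepsilon)$. With $B$ calls to SELECT, one can compute a set $\mathbf U$ of $O(B\ell\log\ell)$ features with the following property. For every criterion, every sequential policy that observes at most $B$ features has expected payoff at most $\mathrm{Val}(\mathbf U)+\varepsilon$.*

*Proof.* Partition the features into layers

$$\mathbf U_j=\text{SELECT}\big(\mathbf F\setminus(\mathbf U_1\cup\dots\cup\mathbf U_{j-1}),\,1,\,\varepsilon/B\big),$$

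continuing with empty layers after the features run out. Let $\mathbf U$ be the union of the first $B$ layers.

For a set $\mathbf H$, let $m(\mathbf H,r)$ be the index of the $r$th layer disjoint from $\mathbf H$, with $m(\mathbf H,0)=0$. Let $\mathbf K(\mathbf H,r)$ consist of $\mathbf H$ and all layers up to this index. We claim that a policy that has seen $\mathbf h$ and has $r$ observations left earns at most

$$\mathrm{Val}(\mathbf K(\mathbf H,r)\mid\mathbf h)+r\varepsilon/B .$$

The case $\mathbf H=\emptyset$, $r=B$ is the theorem.

We use induction on $r$, and may assume the policy is deterministic. If it stops, the claim follows from monotonicity. Otherwise it observes some $i\notin\mathbf H$. Put $\mathbf K'=\mathbf K(\mathbf H\cup\{i\},r-1)$. By induction and averaging over $F_i$, the policy earns at most $\mathrm{Val}(\mathbf K'\mid\mathbf h)+(r-1)\varepsilon/B$.

Let $m=m(\mathbf H,r)$. Feature $i$ lies in only one layer, so $m(\mathbf H\cup\{i\},r-1)\le m$. If $i$ lies in one of the first $m$ layers, then $\mathbf K'\subseteq\mathbf K(\mathbf H,r)$ and we are done.

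Otherwise $i$ lies in a later layer. Then $m(\mathbf H\cup\{i\},r-1)=m(\mathbf H,r-1)<m$, so $\mathbf U_m$ is disjoint from $\mathbf K'$. Moreover, $i$ was an unselected candidate when $\mathbf U_m$ was built. Apply Lemma 3 with $\mathbf A=\mathbf U_m$, $\mathbf S=\{i\}$ and $\mathbf K=\mathbf K'\setminus\{i\}$, and average over the instantiations that extend $\mathbf h$. Replacing $i$ by $\mathbf U_m$ loses at most $\varepsilon/B$, and the resulting set is contained in $\mathbf K(\mathbf H,r)$. $\square$

## 6 Limits of Oblivious Selection

Our lower bounds need only a weak form of (1). For a fixed prior, call $\mathbf U$ *$(B,\varepsilon)$-competitive* if $\mathrm{AG}_T(\mathbf U)\ge\mathrm{SDP}_T(\mathbf Y)-\varepsilon$ for all $T$ and all $\mathbf Y$ with $c(\mathbf Y)\le B$.

**Naive Bayes** The budget factor in Theorem 1 is optimal up to the term $\log\ell$.

**Theorem 3.** *Let $B\ge1$ be an integer, $0<\varepsilon\le\frac1{512}$ and $m=\lfloor\log_{64}\frac1{8\varepsilon}\rfloor$. There is a Naive Bayes network with a uniform binary class and binary unit-cost features in which every $(B,\varepsilon)$-competitive set has more than $mB/2$ features.*

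*Proof.* For $j=1,\dots,m$, put $r_j=8^{-m-j}$ and $a_j=4^{j-m}$. Create $B$ features of type $j$. Each fires with probability $r_j/B$ under $P_0$, and with probability $(1+a_j)r_j/B$ under $P_1$.

A firing feature of type $j$ has likelihood ratio $1+a_j$. Any collection of silent features has joint likelihood ratio at most $1$ and at least $1-2\sum_ja_jr_j\ge1-a_1/16$. Let $T_j$ correspond to likelihood ratio $1+a_j/2$. At this threshold, the classifier on any feature subset outputs $0$ if none of its features fires. If exactly one fires, it outputs $1$ precisely when that feature has type at least $j$.

Let $\mathbf Y_j$ be the features of type $j$. Its decision differs from $C_{T_j}$ only if a higher type fires or at least two features fire. Hence

$$1-\mathrm{SDP}_{T_j}(\mathbf Y_j)\le\tfrac27r_j+\tfrac12\big(\tfrac27\,8^{-m}\big)^2<\tfrac13r_j .$$

Suppose $\mathbf U$ omits at least $B/2$ features of type $j$. It cannot distinguish the event that nothing fires from the event that the only firing feature is an omitted one of type $j$. These events require different decisions, and each has probability at least $\frac12r_j(1-\frac27 8^{-m})>0.48\,r_j$. Thus $\mathbf U$ loses more than $r_j/8\ge\varepsilon$ against $\mathbf Y_j$. A competitive set must therefore contain more than half of each type. $\square$

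**Single Scores** A *single-score ranking* sorts features by one real-valued function of their own tables, breaking ties by index. The function may depend on $\varepsilon$ and the prior.

**Proposition 1.** *Let $0<\varepsilon\le\frac1{24}$. For every single-score ranking, there is a unit-cost Naive Bayes network whose shortest $(1,\varepsilon)$-competitive prefix has more than $1/(24\varepsilon)$ features. For information gain, this length is not bounded by any function of $\varepsilon$.*

*Proof.* Use the hints and alarms of Section 2.1, with a uniform prior, $n=\lfloor1/(24\varepsilon)\rfloor$ and $p=2\varepsilon$. Choose $\gamma>0$ so small that the total weight of $n$ hints is always less than $0.1$ in absolute value.

If an alarm scores at least as high as a hint, take $n$ alarms followed by one hint, and let $T=\frac12$. With probability at least $\frac34$, all alarms are silent and the decision equals the hint, which is then uniform. The hint alone has expected SDP at least $\frac34$, whereas all alarms together have agreement at most $\frac58$.

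Otherwise take $n$ hints followed by one alarm, and let $T=0.6$. The decision is $1$ exactly when the alarm reports $1$. The alarm has expected SDP $1$, whereas all hints together have agreement at most $1-p$.

For information gain, use the first network with any $n$, with $p=1/(12n)$, and with $\gamma$ small enough that the hint ranks last. $\square$

**General Bayesian Networks** Without conditional independence, the required factor is exponentially larger.

**Proposition 2.** *Let $0<\varepsilon\le\frac13$. Every Bayesian network with a binary class has a $(B,\varepsilon)$-competitive set of cost at most $\lceil2/\varepsilon\rceil B$. Cost $(\lceil1/\varepsilon\rceil-2)B$ can be necessary, even when the features are binary and form a Markov chain given the class.*

*Proof.* The events $\{C_T=1\}$ are nested, so

$$\Pr(C_T\ne C_{T'})=|\Pr(C_T=1)-\Pr(C_{T'}=1)|.$$

Divide the thresholds into at most $\lceil2/\varepsilon\rceil$ groups within which this quantity is at most $\varepsilon/2$. Take a set of maximum agreement and cost at most $B$ for one threshold in each group. The union of these sets is competitive, since moving within a group changes every agreement by at most $\varepsilon/2$.

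For the lower bound, let $n=\lceil1/\varepsilon\rceil-2$ and let $H$ be uniform on $\{0,\dots,n\}$. Set $\Pr(D=1\mid H)=(H+1)/(n+2)$ and $F_j=[H\ge j]$ for $1\le j\le n$, each with cost $B$. These features form a Markov chain given $D$. At $T=(j+\frac12)/(n+2)$ we have $C_T=F_j$ and $\mathrm{SDP}_T(\{F_j\})=1$. A set that omits $F_j$ cannot distinguish $H=j-1$ from $H=j$, so it errs with probability at least $1/(n+1)>\varepsilon$. $\square$

**Fixed Cut-Offs** Theorem 1 would fail, for every budget factor, if $\mathrm{AG}_T(\mathbf U)$ were replaced by $\mathrm{SDP}_T(\mathbf U)$. Let $\Pr(D=1)=0.9$ and $B=1$. In either class, let $F_1$ equal $D$ with probability $0.51$, and let $F_2$ equal $D$ with probability $0.999$. Give $F_1$ unit cost, and price $F_2$ above the enlarged budget.

The only available sets are $\emptyset$ and $\{F_1\}$. Their expected SDPs are $0.899$ and $0.510$ at $T=0.9$, but $0.101$ and $0.510$ at $T=0.901$. Each set loses more than $0.38$ at one of these thresholds.

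## 7 Conclusion

In two-class Naive Bayes networks with positive parameters, a nearly logarithmic increase in budget, together with a re-tuned cut-off, makes one feature set competitive for all thresholds, priors and bounded utilities. With unit costs, a similar increase also makes up for sequential observation. The selection uses several quantiles of each feature's weight of evidence, and no single score can replace them.

The constants in our proof are large, so the results are asymptotic. It remains open whether the doubly logarithmic factor can be removed, and whether the budget factor in Theorem 2 must depend on $B$.

## A Soundness of Algorithms 1 and 2

We use three immediate properties of absorption.

- If $A'$ is independent of $A$, then $G_{A+A'}(z)=\mathbb E\,G_A(z-A')$. Any linear inequality between translates of $G_A$ that holds for all $z$ therefore also holds for $G_{A+A'}$.
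- If $A$ absorbs independent variables at rates $\eta_1,\eta_2,\dots$, it absorbs their sum at rate $\sum_j\eta_j$.
- If $A$ absorbs $V$, it absorbs every stochastically smaller variable at the same rate.

### A.1 Proof of Lemma 1

Write $A=Q_A(\alpha)$ and $S=Q_S(\sigma)$, where $\alpha$ and $\sigma$ are independent and uniform. Let $u=\mathbb E\,g(S)$. The function $s\mapsto\mathbb E\,\psi(A+s)$ is nondecreasing, so replacing $g(S)$ by $[\sigma\le u]$ can only increase the left side. Replacing $h(A)$ by $[\alpha\le u]$ leaves the right side unchanged.

On the support of $A+S$, the function $\psi$ is a constant plus a nonnegative combination of upward unit steps, with total weight at most $\Lambda$. It therefore suffices to prove, for $Z=\{A+S\ge z\}$, that

$$\Pr(Z,\sigma\le u)\le\Pr(Z,\alpha\le u)+\zeta . \tag{3}$$

Negating both variables and complementing all three events turns (3) into the same statement for $1-u$. We may thus assume $u\le\frac12$. We may also assume $u>\zeta$, since (3) is trivial otherwise.

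Shift $S$ and $z$ so that $A$ masks $S$ with $m=0$. Since $-A$ masks $-S$, it absorbs $m'-S$ for some $m'$ with $\Pr(S\le m')\ge\frac78$. As $\Pr(S\ge0)\ge\frac78$, we have $m'\ge0$, so $-A$ also absorbs $-S$. Using $e^{1/25}-1<\frac1{24}$, we obtain for every $y$

$$\Pr(A<y\le A+S)\le\tfrac1{24}\big(\Pr(A\ge y)+\zeta\big), \tag{4}$$

$$\Pr(A+S<y\le A)\le\tfrac1{24}\big(\Pr(A<y)+\zeta\big). \tag{5}$$

Here finite support lets us pass between strict and weak inequalities by moving $y$ slightly. Put $a=Q_A(u)$.

*Case $z>a$.* Outcomes in $Z$ with $\sigma\le u<\alpha$ satisfy $A<z\le A+S$. By (4), they have probability at most $\frac1{24}(\Pr(A\ge z)+\zeta)$. Outcomes in $Z$ with $\alpha\le u<\sigma$ include those with $A\ge z$, $S\ge0$ and $\sigma>u$. These have probability at least $\frac38\Pr(A\ge z)$. This proves (3).

*Case $z\le a$.* Put

$$s=Q_S(u/2)\ge0,\qquad p=\Pr(A<z-s),\qquad q=\Pr(S<z-a)\le\tfrac18 .$$

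Then $\Pr(Z^c,\alpha\le u)\le uq$. Considering $\sigma\in(u/2,u]$ gives $\Pr(Z^c,\sigma\le u)\ge up/2$. So it suffices to show $q\le(p+\zeta)/2$, which is clear if $p\ge\frac14$.

Suppose $p<\frac14$. Inequality (4), with $y$ just above $a$, gives

$$\tfrac u2\Pr(a-s<A\le a)\le\tfrac1{24}(u+\zeta)\le\tfrac u{12}.$$

Hence $\Pr(A>a-s)\le\frac12+\frac16$, and so $\Pr(z-s\le A\le a-s)\ge\frac1{12}$. If $A$ lies in this last interval and $S<z-a$, then $A+S<z-s\le A$. Inequality (5) at $y=z-s$ now gives $q/12\le(p+\zeta)/24$, as required. $\square$

### A.2 Proof of Lemma 2

Masking is unaffected by centering, so we use the centered variables. Assume $\mathbf S\ne\emptyset$, as the claim is otherwise trivial. The pool then never became empty.

Let $\mathbf A_k$ be the part of list $k$ that lies in $\mathbf A$, and let $\mu_k$ be its mass. By (2), $\mu_k$ is at least the quota of list $k$. Let $r\ge0$ be the lowest score in list $0$, and let $x_k\ge0$ be the lowest score in list $k\ge1$. Put $\lambda_k=\delta2^{-k}$, and write $X_i=Q_{X_i}(\xi_i)$ with independent uniform $\xi_i$. Let $\bar X_i$ be $X_i$ clipped to $[-r,r]$.

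The selection rule gives the following facts.

- **(F1)** If $i$ is in list $0$ and $r>0$, then $\mathbb E\min(1,X_i^2/r^2)\ge\delta\tau_i$.
- **(F2)** If $i$ remains in the pool after list $0$, then $\Pr(|X_i|>r)\le\delta\tau_i$ and $\mathbb E\bar X_i^2\le\delta\tau_ir^2$. In particular, $\xi_i>\lambda_0\tau_i$ implies $X_i\le r$.
- **(F3)** If $i$ is in list $k\ge1$, then $\xi_i\le\lambda_k\tau_i$ implies $X_i\ge x_k$.
- **(F4)** If $i$ remains in the pool after list $k\ge1$, then $\xi_i>\lambda_k\tau_i$ implies $X_i\le x_k$.

**Step 1: list 0 absorbs the constant $r$ at rate $1/200$.** This is trivial for $r=0$, so let $r>0$. We use the inequality of Esseen [1968]: for independent $X_i$ with independent copies $X_i'$,

$$\sup_x\Pr\Big(x\le\sum_iX_i\le x+r\Big)\le C\Big(\sum_i\mathbb E\min\big(1,(X_i-X_i')^2/r^2\big)\Big)^{-1/2},$$

where $C$ is an absolute constant.

Since $0$ is a median of $X_i$, we have $\Pr(|X_i-X_i'|\ge x)\ge\frac12\Pr(|X_i|\ge x)$ for $x>0$. By (F1), there is an absolute constant $\Gamma_1$ such that Esseen's bound is below $\frac13$ for every block of features from $\mathbf A_0$ with mass at least $\Gamma_1$. The sum $H$ of such a block satisfies $Q_H(\frac13)-Q_H(\frac23)\ge r$.

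Put $\beta=1/2000$ and $M=\lceil\ln(1000/\zeta)/(2\beta^2)\rceil=O(L)$. Fix the absolute constant $\Gamma$ so that $\Gamma L\ge M(\Gamma_1+1)$. Then $\mathbf A_0$ contains $M$ disjoint blocks as above. Represent each block sum as $Q_H(\xi)$ with its own uniform $\xi$. Call the block *up* if $\xi\le\frac13$ and *down* if $\xi>\frac23$.

Let $Z=\{X_{\mathbf A_0}\ge z\}$ and $Z'=\{X_{\mathbf A_0}\ge z-r\}$. For each block, the quantile gap gives $\Pr(Z',\text{down})\le\Pr(Z,\text{up})$. Summing over the blocks, the numbers of down and up blocks satisfy

$$\mathbb E\big[N_{\rm down}[Z']\big]\le\mathbb E\big[N_{\rm up}[Z]\big].$$

By Hoeffding's inequality, each of the events $N_{\rm down}<(\frac13-\beta)M$ and $N_{\rm up}>(\frac13+\beta)M$ has probability at most $\zeta/1000$. Therefore

$$(\tfrac13-\beta)\big(\Pr(Z')-\tfrac\zeta{1000}\big)\le(\tfrac13+\beta)\Pr(Z)+\tfrac\zeta{1000}.$$

This implies $\Pr(Z')+\zeta\le1.005\,(\Pr(Z)+\zeta)$, which proves the step.

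**Step 2: the other lists are rarely crowded.** For $k\ge1$, call $i\in\mathbf A_k$ *busy* if $\xi_i\le\lambda_{k-1}\tau_i$. Let $N_k$ count the busy features in $\mathbf A_k$, and put $R=\sum_{k=1}^LN_k/\mu_k$. For $s=L/(2\delta)$ we have $s/\mu_k\le k/2$. Independence and the bound $e^x-1\le xe^x$ give

$$\ln\mathbb E\,e^{sR}\le\sum_k2\lambda_k\mu_k\big(e^{s/\mu_k}-1\big)\le L\sum_{k\ge1}\big(\sqrt e/2\big)^k\le5L .$$

Let $\theta=20\delta$, so that $s\theta=10L$. Whenever $R>\theta$, we have $R\le\theta e^{s(R-\theta)}$. Consequently

$$\mathbb E\big[R\,[R>\theta]\big]\le\theta e^{-5L}\le\theta\zeta,\qquad\Pr(R>\theta)\le\zeta . \tag{6}$$

**Step 3: the lists absorb one jump.** For $0\le m\le L$, let $X$ be the sum over $\mathbf A_0\cup\dots\cup\mathbf A_m$. We prove by induction on $m$ that

$$\sum_{k=1}^m\lambda_k\,G_X(z-x_k)\le86\,\delta\,G_X(z)\quad\text{for all }z. \tag{7}$$

There is nothing to prove for $m=0$. For the inductive step, fix $1\le k\le m$ and $i\in\mathbf A_k$, and write $G^i=G_{X-X_i}$. The sum $X-X_i$ includes all of $\mathbf A_0,\dots,\mathbf A_{k-1}$. Thus both Step 1 and the case $k-1$ of (7) apply to $G^i$.

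Suppose $i$ is not busy. Either $\xi_i>\lambda_0\tau_i$, and $X_i\le r$ by (F2), or $\xi_i\in(\lambda_j\tau_i,\lambda_{j-1}\tau_i]$ for some $1\le j<k$, and $X_i\le x_j$ by (F4). The latter interval has length at most $\lambda_j$. Hence, for every $y$,

$$\Pr(X\ge y,\ i\text{ not busy})\le G^i(y-r)+\sum_{j=1}^{k-1}\lambda_jG^i(y-x_j)\le2\,G^i(y).$$

Let $Z=\{X\ge z\}$. By (F3),

$$\lambda_k\tau_i\Pr(X-X_i\ge z-x_k)\le\Pr(Z,\ i\text{ busy}).$$

Combining these two inequalities at $y=z-x_k$ yields

$$\lambda_k\tau_i\Pr(X\ge z-x_k,\ i\text{ not busy})\le2\Pr(Z,\ i\text{ busy})+2\lambda_k\tau_i\zeta .$$

Sum over $i\in\mathbf A_k$ and divide by $\mu_k$. When $R\le\theta$, the busy features of $\mathbf A_k$ have mass at most $N_k\le\mu_k/2$. By (6), we obtain

$$\tfrac12\lambda_k\big(\Pr(X\ge z-x_k)-\zeta\big)\le2\,\mathbb E\big[[Z]\,N_k/\mu_k\big]+2\lambda_k\zeta .$$

Equivalently, $\lambda_kG_X(z-x_k)\le4\,\mathbb E\big[[Z]N_k/\mu_k\big]+6\lambda_k\zeta$. Summing over $k$ and using (6) again bounds the left side of (7) by

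$$4\theta\big(\Pr(Z)+\zeta\big)+6\delta\zeta\le86\,\delta\,G_X(z).$$

**Step 4: the lists mask $X_{\mathbf S}$.** Write $G=G_{X_{\mathbf A}}$. Step 1 and the case $m=L$ of (7) both apply to $G$. Put

$$\nu=\sum_{i\in\mathbf S}\mathbb E\bar X_i-r,\qquad V=\sum_{i\in\mathbf S}\bar X_i-\nu .$$

The set $\mathbf S$ has mass at most $1$. By (F2), clipping changes some variable in $\mathbf S$ with probability at most $\delta$, and $V$ has mean $r$ and variance at most $\delta r^2$. Chebyshev's inequality gives $\Pr(X_{\mathbf S}<\nu)\le2\delta<\frac18$. This also holds when $r=0$, since then $V=0$.

For each $i\in\mathbf S$, introduce a new independent variable $J_i$. It takes the value $x_k$ with probability $2\lambda_k\tau_i$ for $1\le k\le L$, the value $+\infty$ with probability $2\lambda_L\tau_i$, and the value $0$ otherwise. For $x>r$, facts (F2) and (F4) give

$$\Pr(X_i\ge x)\le\tfrac12\Pr(J_i\ge x)\le\Pr(\bar X_i+J_i\ge x),$$

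because $\Pr(\bar X_i\ge0)\ge\frac12$. For $x\le r$, the comparison between the outer terms is immediate. Thus $X_{\mathbf S}-\nu$ is stochastically smaller than $V+\sum_iJ_i$. It remains to absorb these independent terms.

By (7), together with $G(-\infty)\le2$ and $\lambda_L\le\delta\zeta\le\delta G(z)$,

$$\mathbb E\,G(z-J_i)\le(1+172\,\delta\tau_i+4\,\delta\tau_i)\,G(z).$$

So $\sum_iJ_i$ is absorbed at rate $176\delta=0.0176$.

If $r>0$, apply $e^y\le1+y+2y^2$, valid for $|y|\le2$, to each $(\bar X_i-\mathbb E\bar X_i)/r$. This gives $\mathbb E\,e^{V/r}\le e^{1+2\delta}\le3$, and hence $\mathbb E\,e^{\lceil V^+/r\rceil}\le4e$. Iterating Step 1 and applying Jensen's inequality,

$$\mathbb E\,G(z-V^+)\le\mathbb E\,e^{\lceil V^+/r\rceil/200}\,G(z)\le(4e)^{1/200}G(z)\le e^{0.012}\,G(z).$$

The total rate is at most $0.0296<\frac1{25}$, so $X_{\mathbf A}$ masks $X_{\mathbf S}$. $\square$

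### A.3 Proof of Lemma 3

Assume $\mathbf S\neq\emptyset$. Let $\pi_d=\Pr(D=d\mid\mathbf k)$ and $W=W_{\mathbf A}+W_{\mathbf S}$. Every sum of weights is stochastically larger under $P_1$ than under $P_0$, since its likelihood ratio is increasing.

Let $\varphi_0\le\varphi_1$ be nondecreasing functions with values in $[-1,1]$. For a test $g$ of the features in $\mathbf A\cup\mathbf S$, define

$$\Phi(g)=\pi_0\mathbb E_0[\varphi_0(W)\,g]+\pi_1\mathbb E_1[\varphi_1(W)\,g].$$

We first show that every test $g$ of $\mathbf S$ admits a test $h$ of $\mathbf A$ with

$$\Phi(g)\le\Phi(h)+\varepsilon/2. \tag{8}$$

For each class $d$, choose a cut-off test $h_d$ of $W_{\mathbf A}$ with $\mathbb E_dh_d=\mathbb E_dg$. By Lemma 2, the variables $W_{\mathbf A}$ and $W_{\mathbf S}$ satisfy the hypotheses of Lemma 1 under $P_d$. Apply Lemma 1 to the conditional expectation of $g$ given $W_{\mathbf S}$ in each class. This gives

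$$\Phi(g)\le\pi_0\mathbb E_0[\varphi_0(W)h_0]+\pi_1\mathbb E_1[\varphi_1(W)h_1]+2\zeta . \tag{9}$$

We must merge $h_0$ and $h_1$ into one test that does not use the class. They are pointwise comparable, which leaves two cases.

*Case $h_1\le h_0$.* Put $\bar\varphi_d(a)=\mathbb E_d\,\varphi_d(a+W_{\mathbf S})$, so that $\bar\varphi_0\le\bar\varphi_1$. Let $h=h_0$ where $\bar\varphi_0>0$, and $h=h_1$ elsewhere. Then $\bar\varphi_dh\ge\bar\varphi_dh_d$ pointwise for both classes. By (9), $\Phi(g)\le\Phi(h)+2\zeta$.

*Case $h_0\le h_1$.* Put $\Delta=h_1-h_0$, viewed as a function of $\mathbf a$, and let

$$\omega=\sum_{\mathbf a}\min\big(P_0(\mathbf a),P_1(\mathbf a)\big)\Delta(\mathbf a),\qquad o=\sum_{\mathbf s}\min\big(P_0(\mathbf s),P_1(\mathbf s)\big).$$

Let $h=h_1$ where $W_{\mathbf A}>0$, and $h=h_0$ elsewhere. Then $\mathbb E_d|h-h_d|\le\omega$ for both classes, so $\Phi(g)\le\Phi(h)+2\zeta+\omega$.

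To bound $\omega$, take $\psi_0(w)=\min(e^w,1)$ and $\psi_1(w)=(1-e^{-w})^+$. Both are nondecreasing with values in $[0,1]$, and every test $q$ of $\mathbf A\cup\mathbf S$ satisfies

$$\mathbb E_0[\psi_0(W)q]+\mathbb E_1[\psi_1(W)q]=\mathbb E_1q .$$

Using this identity for $g$, then Lemma 1, and then the identity for $h_1$, we get

$$\mathbb E_1g\le\mathbb E_1h_1-\mathbb E_0[\psi_0(W)\Delta]+2\zeta .$$

Since $\mathbb E_1g=\mathbb E_1h_1$, it follows that

$$2\zeta\ge\sum_{\mathbf a,\mathbf s}\min\big(P_0(\mathbf a)P_0(\mathbf s),P_1(\mathbf a)P_1(\mathbf s)\big)\Delta(\mathbf a)\ge\omega\,o .$$

By (2), the set $\mathbf A$ contains features of total cost at least $B$ from line 3 of Algorithm 2. Each has a ratio $b_i/c_i$ at least that of every feature in $\mathbf S$. Therefore $\sum_{i\in\mathbf A}b_i\ge\sum_{i\in\mathbf S}b_i$. Independence and the Cauchy–Schwarz inequality give

$$\omega\le\sum_{\mathbf a}\sqrt{P_0(\mathbf a)P_1(\mathbf a)}\le\sum_{\mathbf s}\sqrt{P_0(\mathbf s)P_1(\mathbf s)}\le\sqrt{2o}.$$

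Thus $\omega^3\le4\zeta$, that is, $\omega\le\varepsilon/4$. Since $2\zeta\le\varepsilon/4$, inequality (8) holds in both cases.

We now apply (8) to the two kinds of criteria.

*Agreement.* Let $\mathbf R$ be the features outside $\mathbf A\cup\mathbf S\cup\mathbf K$, and take

$$\varphi_d(w)=2P_d\big(w+W_{\mathbf K}(\mathbf k)+W_{\mathbf R}\ge t\big)-1 .$$

These functions satisfy the conditions above. A rule that outputs $1$ with probability $g$ agrees with $C_T$ with probability $\Pr(C_T=0\mid\mathbf k)+\Phi(g)$. Randomized rules do no better than the best deterministic rule, so (8) proves the claim.

*Utilities.* As a function of the posterior $p$, the optimal expected utility is convex and piecewise linear, with slopes in $[-1,1]$. It is therefore an affine function plus a nonnegative combination of functions $(p-x)^+$, with $x\in[0,1]$ and total weight at most $2$. The affine part has the same expectation for every feature set. The expectation of $(p-x)^+$ is the maximum of $\Phi$ over tests of the observed features, for the constant functions $\varphi_0=-x$ and $\varphi_1=1-x$. By (8), the total loss is at most $2\cdot\varepsilon/2=\varepsilon$. $\square$
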